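# Morpho by Rank-One Tiles: Short Proofs of the Expressivity Crossover and the Diagonal Gauge

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Tong support their Morpho adapter with three structural theorems. Its rank is quadratic in the parameter budget, it approximates flat-spectrum targets of high rank strictly better than LoRA, and its factors are unique up to diagonal scaling. We give short, self-contained proofs of all three. The main simplification concerns the second theorem, the expressivity crossover. Above the threshold, some optimal LoRA approximation is already a Morpho matrix, and changing one of its Morpho parameters almost surely lowers the error. This argument needs no blockwise singular value decomposition, no norm inequality for partitioned matrices and no random matrix asymptotics. We also show that the almost-sure threshold is exactly $d-d/r$ in dimension $d$ at budget $r$. The gauge theorem follows from one division per hidden channel, a known mechanism that we write out under the weakest possible hypothesis.

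## 1 Introduction

Low-rank adaptation (LoRA) [2] writes a weight update as a product of two thin dense matrices. The SaMA method of Nguyen and Tong [1] uses a *Morpho matrix* instead, which is a product of two block-diagonal matrices and two fixed shuffles. Besides a rank formula, their comparison with LoRA rests on two theorems. Either could be called the main one, so we prove both.

**Expressivity crossover.** Theorem 3.2 of [1] says that, at equal budgets, Morpho almost surely beats LoRA on a target with sufficiently many unit singular values. The argument there takes the leading singular component of every block, proves an orthogonality lemma, and bounds the captured energy by a dimension count and a block norm inequality. This yields a non-strict inequality. Strictness is then discussed through a Gaussian approximation and the Marchenko–Pastur and Bai–Yin limits.

**Diagonal gauge.** Theorem 3.4 of [1] says that a generic Morpho matrix determines its factors up to a diagonal matrix. The proof there builds a change of basis from pseudoinverses and then follows its entries through a shuffle.

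This note makes three contributions. **(1)** We prove the crossover, including strictness in every finite dimension, by writing down one Morpho matrix that beats LoRA. We know of no earlier proof other than that of [1]. **(2)** We show that the resulting threshold cannot be lowered. **(3)** We prove the gauge and rank theorems in a few lines each. The gauge proof is much shorter than that of [1], but it is a direct form of an argument available from [3, 5], and we claim no new idea for it.

## 2 Methodology

This section fixes the parameterization and describes it entry by entry.

### 2.1 Morpho Parameterization

Let $M=m_1m_2$, $N=n_1n_2$ and $q=n_1m_2$. Coordinates are indexed by pairs in lexicographic order. The perfect shuffle $P_{m,n}$ sends the basis vector $e_{(i,j)}$ to $e_{(j,i)}$, for $i\le m$ and $j\le n$.

**Definition 2.1** ([1]). A *Morpho matrix* is an $M\times N$ real matrix of the form
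$$
\Phi(L,R)=P_l^\top L\,P_r R,\qquad P_l=P_{m_1,m_2},\quad P_r=P_{n_1,m_2},
$$
where $L=\operatorname{diag}(L_1,\dots,L_{m_2})$ and $R=\operatorname{diag}(R_1,\dots,R_{n_1})$, with $L_j\in\mathbb R^{m_1\times n_1}$ and $R_k\in\mathbb R^{m_2\times n_2}$.

The nonzero scale factor used in [1] can be absorbed into $L$, so we omit it.

### 2.2 Morpho Matrices as Arrays of Rank-One Tiles

*Row group* $j$ consists of the rows $(a,j)$ with $a\le m_1$. *Column group* $k$ consists of the columns $(k,b)$ with $b\le n_2$. The submatrix on row group $j$ and column group $k$ is *tile* $(j,k)$. The $q$ tiles partition the entries of any $M\times N$ matrix.

Write $u_{jk}$ for column $k$ of $L_j$, and $v_{jk}^\top$ for row $j$ of $R_k$. Each parameter belongs to exactly one of these vectors. The next identity is due to Dao et al. [3] in the square case; see [4, Proposition 1] for general shapes.

**Lemma 2.2** (Tiles). *Tile $(j,k)$ of $\Phi(L,R)$ equals $u_{jk}v_{jk}^\top$. Hence a matrix is Morpho if and only if all its tiles have rank at most one.*

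*Proof.* The factor $R$ sends $e_{(k,b)}$ to $\sum_j R_k[j,b]\,e_{(k,j)}$. The product $P_l^\top LP_r$ sends $e_{(k,j)}$ to $\sum_a L_j[a,k]\,e_{(a,j)}$. So the entry of $\Phi(L,R)$ in row $(a,j)$ and column $(k,b)$ is $L_j[a,k]\,R_k[j,b]$. The second assertion follows because the vectors $u_{jk}$ and $v_{jk}$ can all be chosen freely. ∎

Beyond elementary linear algebra and probability, we use one outside result.

**Eckart–Young theorem** [8]. *If $A$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, then the minimum of $\|A-B\|_F^2$ over matrices $B$ of rank at most $r$ is $\sum_{i>r}\sigma_i^2$.*

## 3 Theoretical Analysis

We state the results in the order of [1] and explain the idea behind each. Complete proofs are in Appendix A.

### 3.1 Rank Properties

**Theorem 3.1** (Rank). *Suppose that $q\le\min(M,N)$ and that the entries of all blocks are independent, with continuous distributions. Then $\operatorname{rank}\Phi(L,R)=q$ almost surely.*

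For a $d\times d$ matrix with $n_1=m_2=r\le\sqrt d$, this gives rank $r^2$ from $2dr$ parameters. LoRA reaches rank $r$ with the same number. The proof is in Appendix A.1.

### 3.2 Expressivity of Morpho

Let $M=N=d=rs$, with $n_1=m_2=r$ and $m_1=n_2=s$. There are then $r^2$ tiles, each of size $s\times s$. The target is
$$
W=UV^\top,\qquad U,V\in\mathbb R^{d\times\rho},\qquad U^\top U=V^\top V=I_\rho,\qquad r<\rho\le d .
$$
These are exactly the matrices of rank $\rho$ whose nonzero singular values all equal one. Probabilities refer to the model of [1, Appendix D.3], in which $U$ and $V$ are independent and uniformly (Haar) distributed.

Let $\mathcal E_{\rm LoRA}(W)$ be the squared Frobenius distance from $W$ to the matrices of rank at most $r$. Let $\mathcal E_{\rm Morpho}(W)$ be its squared distance to the Morpho matrices. Both sets are closed, so both distances are attained. By Eckart–Young,
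$$
\mathcal E_{\rm LoRA}(W)=\rho-r. \tag{1}
$$

**Theorem 3.2** (Expressivity crossover). *Let $r\ge2$.*

*(a) If $\rho>d-s$, then $\mathcal E_{\rm Morpho}(W)\le\mathcal E_{\rm LoRA}(W)$ for every target, and the inequality is strict almost surely.*

*(b) If $\rho\le d-s$, then $\mathcal E_{\rm Morpho}(W)>\mathcal E_{\rm LoRA}(W)$ with positive probability.*

Part (a) is Theorem 3.2 of [1], with the explicit threshold $d-s<d$. Part (b) shows that this threshold is sharp. The assumption $r\ge2$ is implicit in [1], since the two classes coincide when $r=1$.

**Idea.** Because the spectrum is flat, *any* $r$ orthonormal vectors in the row space of $W$ give an optimal rank-$r$ truncation. When $\rho>d-s$, one such vector can be chosen inside each column group. The truncation is then a Morpho matrix, so Morpho at least ties with LoRA. Adjusting one entry of $R$ breaks the tie. See Appendix A.2.

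**Discussion.** The words "almost surely" cannot be dropped. If every tile $(k,k)$ is $I_s$ and the other tiles vanish, both errors equal $d-r$. Also, $d-s\ge d/2$. Part (b) therefore shows that the average-case crossover near $d/4$ discussed in [1] can describe only typical behavior, and is not an almost-sure threshold.

### 3.3 Invariant Manifolds

**Theorem 3.3** (Diagonal gauge). *Suppose that no tile of $\Phi(L,R)$ is zero. Then a factor pair $(L',R')$ satisfies $\Phi(L',R')=\Phi(L,R)$ if and only if*
$$
L'=LD,\qquad R'=P_r^\top D^{-1}P_rR \tag{2}
$$
*for some invertible diagonal $q\times q$ matrix $D$. If some tile is zero, this description fails.*

The hypothesis says that $L$ has no zero column and $R$ has no zero row. It holds generically, and in particular under the full-rank conditions used in [1]. Theorem 3.3 thus contains Theorem 3.4 of [1], and it does not need the restriction $q<\min(M,N)$.

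**Idea.** Each hidden channel writes to its own tile, so the equation $\Phi(L',R')=\Phi(L,R)$ splits into $q$ unrelated equations between outer products. See Appendix A.3.

## 4 Related Work

**Structured sparse matrices.** Dao et al. [3] introduced Monarch matrices, observed their rank-one tiles, and used them to compute the nearest Monarch matrix. Gorbunov et al. [4] extended this description to general block shapes and permutations. One direction of Lemma 2.2 also appears in the crossover argument of [1], but it is not used for the gauge theorem there.

**Comparison with low rank.** The condition $\rho>d-s$, and the idea of reaching it by intersecting two subspaces, come from [1]. There the intersection shows that a strip of $W$ has spectral norm at least one. A partitioned-matrix inequality, of the kind studied by Bhatia and Kittaneh [9], then transfers this bound to the blocks. We use the vectors in the intersections to build the approximation itself. This removes the norm estimates and leaves an explicit residual, from which strictness follows.

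**Uniqueness of sparse factorizations.** Zheng, Riccietti and Gribonval [5, 6] proved that nondegenerate two-factor products are unique up to scaling when their rank-one contributions have disjoint supports. Together with Lemma 2.2, their result implies Theorem 3.3, including the necessity of its hypothesis. Our proof is this special case without their lifting framework. Yoshizawa [7] computed the infinitesimal gauge freedom of square invertible factors, for arbitrary permutations, as an intersection of two block algebras. That approach is close to the one in [1].

## 5 Conclusion

The crossover reduces to a good choice of truncated SVD followed by a change in one parameter. The diagonal gauge reduces to the uniqueness of an outer product.

**Limitations.** For the gauge theorem we simplify [1], but we do not improve on the underlying idea of [3, 5]. We do not treat the scaling rule of [1, Theorem 3.3], the auxiliary least-squares theorem of that paper, or its claims about optimizers.

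**Future work.** Below the rank $d-d/r$, LoRA wins with positive probability. It would be useful to have an elementary finite-dimensional bound on that probability.

## Appendix A Proofs

### A.1 Rank Property (Proof of Theorem 3.1)

The bound on $q$ gives $n_1\le m_1$ and $m_2\le n_2$. In any block, the leading $i\times i$ minor is an affine function of the $(i,i)$ entry. Its slope is the preceding leading minor, or $1$ when $i=1$. That entry has no atoms and is independent of the others, so by induction all leading minors are almost surely nonzero. Then $L$ is injective on $\mathbb R^q$ and $R$ maps onto $\mathbb R^q$. Hence $P_l^\top LP_rR$ has rank $q$. ∎

### A.2 Expressivity Crossover (Proof of Theorem 3.2)

**Step 1: An optimal LoRA approximation is Morpho.** Suppose $\rho+s>d$. The row space of $W$ has dimension $\rho$, and the vectors supported on column group $k$ form a space of dimension $s$. So some unit vector $x_k$ lies in both. The vectors $x_1,\dots,x_r$ have disjoint supports and are therefore orthonormal. Put
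$$
\Pi=\sum_{k=1}^r x_kx_k^\top,\qquad T=W\Pi .
$$
Every column of $T$ in group $k$ is a multiple of $Wx_k$, so $T$ is Morpho by Lemma 2.2. Since $\Pi$ is an orthogonal projection and $W$ preserves lengths on its row space,
$$
\|W-T\|_F^2=\|W\|_F^2-\sum_{k=1}^r\|Wx_k\|^2=\rho-r .
$$
By (1), this proves the non-strict inequality.

**Step 2: Change one parameter.** As $\rho>r$, the residual has a nonzero column $w=(W-T)e_c$. Let $k$ be the group containing $c$, and let $y=Wx_k$, a unit vector. Obtain $y'$ from $y$ by setting to zero all entries outside row group $1$.

Adding a multiple of $y'$ to column $c$ of $T$ changes only tile $(1,k)$. The columns of that tile remain multiples of the restriction of $y$ to row group $1$, so the new matrix is still Morpho. Taking the multiple to be $t=\langle y',w\rangle$ and using $\|y'\|\le1$, we get
$$
\mathcal E_{\rm Morpho}(W)\le\|W-T-t\,y'e_c^\top\|_F^2=\rho-r-2t^2+t^2\|y'\|^2\le\rho-r-t^2. \tag{3}
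$$

**Step 3: Almost surely $t\ne0$.** Fix $V$. The vectors $x_1,\dots,x_r$ and the index $c$ can be chosen from $V$ alone, because $U$ is injective. Then $y=U\alpha$ and $w=U\beta$ for the fixed nonzero vectors
$$
\alpha=V^\top x_k,\qquad \beta=V^\top(I-\Pi)e_c .
$$
These are orthogonal, because $VV^\top x_k=x_k=\Pi x_k$. By the orthogonal invariance of the law of $U$, the vector $y$ is uniform on the unit sphere. Given $y$, the vector $w$ is uniform on the sphere of radius $\|\beta\|$ in $y^\perp$.

Almost surely $y$ has no zero entry. Since $r\ge2$, the vector $y'$ is then not a multiple of $y$. So $\langle y',\cdot\rangle$ is a nonzero linear functional on $y^\perp$, and it vanishes at $w$ with probability zero.

By (1) and (3), the strict inequality holds for every $V$ and almost every $U$. It is an open condition on $(U,V)$, so Fubini's theorem gives (a). ∎

**Sharpness of the threshold.** Suppose $\rho\le d-s=(r-1)s$. Write $\rho=\rho_1+\dots+\rho_{r-1}$ with integers $0\le\rho_k\le s$. For $k<r$, let tile $(k,k)$ of $W_0$ be diagonal, with $\rho_k$ ones and $s-\rho_k$ zeros on its diagonal. Let all other tiles vanish.

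The $\rho$ ones of $W_0$ lie in distinct rows and columns, so $W_0=U_0V_0^\top$ is an admissible target. Lemma 2.2 and Eckart–Young, applied to each tile, give
$$
\mathcal E_{\rm Morpho}(W_0)\ge\sum_{k=1}^{r-1}(\rho_k-1)=\rho-r+1 .
$$
Distance to a fixed set is continuous. Hence $\mathcal E_{\rm Morpho}(UV^\top)>\rho-r$ on a neighborhood of $(U_0,V_0)$, and this neighborhood has positive Haar measure. By (1), this proves (b). ∎

### A.3 Gauge Invariance (Proof of Theorem 3.3)

Let $\lambda_{jk}$ be the diagonal entry of $D$ at the coordinate $(j,k)$. Then (2) says exactly that
$$
u'_{jk}=\lambda_{jk}u_{jk},\qquad v'_{jk}=\lambda_{jk}^{-1}v_{jk}\qquad\text{for all } j,k .
$$
By Lemma 2.2, such a change preserves every tile.

Conversely, suppose the two products agree. Fix a tile and drop its indices, so that $u'v'^\top=uv^\top\ne0$. Choose $b$ with $v_b\ne0$. Comparing column $b$ gives $v'_bu'=v_bu\ne0$, so $u'=\lambda u$ with $\lambda=v_b/v'_b\neq0$. Then $u(\lambda v'-v)^\top=0$, and so $v'=\lambda^{-1}v$. Collecting these scalars over all tiles gives $D$.

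Finally, a zero tile is produced both by the pair $(0,0)$ and by any pair $(u,0)$ with $u\ne0$. No nonzero scaling relates these two pairs, so in that case the factorizations do not form a single diagonal orbit. ∎
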